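# Optimal Cluster-Based Randomized Experiments: A Closed Form with Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer treats each of $n$ clusters with probability $q$ and correlates the assignments to minimize the worst-case variance of the Horvitz–Thompson estimator. For unequal cluster sizes, the optimum solves an exponentially large linear program, and computed solutions look irregular. We show that their correlations follow a formula. For independent, comparable sizes with bounded densities, one scalar equation determines the minimax variance and the correlation matrix of every optimal experiment, up to exponentially small errors. The exponents are sharp. In particular, the gap between the design problem and its semidefinite relaxation is $e^{-(2H(q)+o(1))n}$, where $H$ is the binary entropy. The proof shows that both the designer and the adversary randomize over nearly perfect number partitions. It also gives an approximation scheme of size polynomial in $n$ and the inverse accuracy, valid outside an exponentially unlikely set of instances.

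## 1 Introduction

Platforms often randomize clusters of users to limit interference. The clusters typically differ in size, so precision depends on how their assignments are correlated. Candogan et al. (2024) choose these correlations against adversarial, bounded potential outcomes. They solve the case of equal sizes and approximate the general case by independent block randomization (IBR). They also compute an exact optimum for ten Airbnb clusters. It mixes 53 assignments with no apparent structure.

We ask whether a formula lies behind such solutions, and what limits its accuracy. For generic sizes, the answer is as follows. Let $V^\star$ solve
$$\sum_{i=1}^n\Big(1-\sqrt{1-w_i^2/V^\star}\Big)=2, \tag{1}$$
where $w_i$ is the size of cluster $i$, and write $w_i=\sqrt{V^\star}\sin\vartheta_i$ with $\vartheta_i\in(0,\pi/2)$. Up to exponentially small errors, the minimax variance is $V^\star$, and every optimal experiment gives clusters $i$ and $l$ the correlation
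$$-\tan(\vartheta_i/2)\tan(\vartheta_l/2).$$
Neither formula involves $q$. The treatment probability enters through the error, because it limits how many assignments are available for balancing the total treated size.

### 1.1 Related Literature

**Robust Experimental Design** The closest work is Candogan et al. (2024), whose model and relaxation we use. For comparable sizes, the minimax variance has order $n$, and their analysis determines it to within $O(\sqrt n)$. For $q=\frac12$, the covariance bound for the Gram–Schmidt walk of Harshaw et al. (2024) gives the same order. Those guarantees hold for every instance. Ours exclude an exponentially unlikely set, replace $\sqrt n$ by an exponentially small error, and identify the optimizers' correlations. Aronow and Lopatto (2026), Hull (2026), and Sudijono et al. (2026) study bounded outcomes when the estimator is also optimized, whereas we keep it fixed.

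**Product-Form Covariances** The relaxation is the Gaussian case of a robust transport problem of Koike et al. (2024), who treat identical marginals and the case of three heterogeneous ones. Product-form covariances appear in survey sampling in Hájek (1959), and an equation of the same form as (1) defines a variance approximation in Deville and Tillé (2005). Identity (2) below underlies Karp's (1972) reduction from partition to maximum cut. Our contribution is to show that this form solves the minimax problem, and to find its accuracy.

**Random Number Partitioning** Karmarkar et al. (1986) and Borgs et al. (2001) show that the best partition of $n$ random numbers has discrepancy about $2^{-n}$. Borgs et al. (2004) add a cardinality constraint. We adapt their Fourier and second-moment arguments. One good partition does not suffice here: we need a distribution on good partitions with prescribed first and second moments.

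**Rerandomization and Reweighting** Our construction combines rerandomization (Morgan and Rubin 2012) with optimizing a mixture of balanced assignments, as in Kallus (2018). The use of hypercontractivity to match moments by reweighting a sample is due to Hayakawa et al. (2023b).

## 2 Problem Formulation

An experiment is a distribution of $Z\in\{0,1\}^n$ with $\mathbb P[Z_i=1]=q$ for all $i$. By exchanging the arms, we take $0<q\le\frac12$. Let $z_i=(Z_i-q)/\sqrt{q(1-q)}$ and $\Sigma=\mathbb E[zz^{\mathrm T}]$.

The Horvitz–Thompson estimator of the total effect has variance $y^{\mathrm T}\Sigma y$, where $y_i=\sqrt{q(1-q)}\,\big(\frac{y_{i1}}q+\frac{y_{i0}}{1-q}\big)$ combines the potential outcomes of cluster $i$. The designer knows only that $y_i\in[0,w_i]$. With $W=\operatorname{diag}(w)$, convexity gives the worst-case variance
$$V(\Sigma)=\max_{x\in\{0,1\}^n}x^{\mathrm T}W\Sigma Wx.$$
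Let $V^{\rm OPT}$ be the minimum of $V$ over experiments. Let $V^{\rm LB}\le V^{\rm OPT}$ be its minimum over all *correlation matrices*, meaning positive semidefinite matrices with unit diagonal.

Suppose that $\|w\|^2>4\max_iw_i^2$. The left side of (1) decreases from a value above $2$ at $\max_iw_i^2$ to zero, so (1) has a unique root. Define
$$a_i=\frac{1-\sqrt{1-w_i^2/V^\star}}2,\qquad t_i=\sqrt{\frac{a_i}{1-a_i}}=\tan\frac{\vartheta_i}2,\qquad \Sigma^\star=I+\operatorname{diag}(t_i^2)-tt^{\mathrm T}.$$
Then $0<a_i<\frac12$, $\sum_ia_i=1$, and $w_i^2=4V^\star a_i(1-a_i)$. With $h=\|a\|^2$, we get $\|w\|^2=4V^\star(1-h)$, so $\frac14\|w\|^2\le V^\star\le\frac12\|w\|^2$. Throughout, $s=2x-\mathbf 1$.

**Lemma 2.1.** *$\Sigma^\star$ is a correlation matrix, $\Sigma^\star w=0$, and its other $n-1$ eigenvalues are at least $1$. For every $x\in\{0,1\}^n$,*
$$x^{\mathrm T}W\Sigma^\star Wx=V^\star\big(1-(a^{\mathrm T}s)^2\big). \tag{2}$$

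We next specify moments for the adversary. A *quadratic* is a function on the discrete cube given by a polynomial of degree at most two. Set
$$\beta=\frac12\Big(1+\sum_i\frac{a_i}{1-2a_i}\Big)^{-1},\qquad d_i=\frac\beta{1-2a_i}.$$
Define a linear functional on quadratics by $L^\star(1)=1$, $L^\star(x_i)=\beta+d_i$, and $L^\star(x_ix_l)=\beta$ for $i\ne l$.

**Lemma 2.2.** *We have $L^\star((a^{\mathrm T}s)\ell)=0$ for every affine function $\ell$, and $\sum_id_iw_i^2=V^\star$. Every correlation matrix satisfies*
$$L^\star(x^{\mathrm T}W\Sigma Wx)=V^\star+\beta\,w^{\mathrm T}\Sigma w. \tag{3}$$

Thus $(\Sigma^\star,L^\star)$ would be a saddle point if both came from probability distributions. That would require $w^{\mathrm T}z=0$ and $a^{\mathrm T}s=0$ almost surely, and for generic sizes these equations have no solutions. We must determine how closely the two players can approach them.

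## 3 Main Results

**Assumption 3.1.** The sizes $w_i$ are independent, and each has a density supported in $[1,K]$ and bounded by $\phi$.

The densities may differ. For example, one may add small independent uniform perturbations to arbitrary comparable sizes. The designer observes the realized sizes.

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$ and $H=H(q)$. Fix $\delta\in(0,H)$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on $q,K,\phi,\delta$. We always take $n$ sufficiently large. "With high probability" means with probability at least $1-e^{-cn}$ under Assumption 3.1.

**Theorem 3.2.** *With high probability,*
$$4^{-n}e^{-\delta n}\le V^\star-V^{\rm LB}\le4^{-n}e^{\delta n},\qquad e^{-(2H+\delta)n}\le V^{\rm OPT}-V^{\rm LB}\le e^{-(2H-\delta)n},$$
*and the correlation matrix $\Sigma$ of every optimal experiment satisfies*
$$e^{-(2H+\delta)n}\le\|\Sigma-\Sigma^\star\|_F\le e^{-(2H-\delta)n}.$$

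For $q<\frac12$, it follows that $V^{\rm OPT}-V^\star$ is positive and equals $e^{-(2H+o(1))n}$ with probability tending to one. For every $q$, all pairs of clusters are strictly negatively correlated in every optimal experiment, since $t_it_l$ has order $1/n$.

The theorem rests on a lower bound and a construction. The lower bound shows that the cost of departing from $\Sigma^\star$ grows at least linearly with the distance.

**Proposition 3.3.** *With high probability, every correlation matrix satisfies*
$$V(\Sigma)\ge V^\star-4^{-n}e^{\delta n}+c\big(\|\Sigma-\Sigma^\star\|_F+w^{\mathrm T}\Sigma w\big).$$

The construction, *reweighted rerandomization* with tolerance $\eta\in(0,1]$, has two steps.

1. Draw assignments with independent Bernoulli$(q)$ coordinates. Accept each with probability $\exp(-(w^{\mathrm T}z)^2/(2\eta^2))$, until $Cn^2$ have been accepted.
2. Solve a linear program for probabilities on the accepted assignments such that
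$$\mathbb E[z]=0,\qquad\mathbb E[zz^{\mathrm T}]=\Sigma_\eta\triangleq\Big(1-\frac{\eta^2}{\|w\|^2}\Big)\Sigma^\star+\frac{\eta^2}{\|w\|^2}I.$$

**Proposition 3.4.** *For a suitable $C$, the following holds with high probability for all $\eta=e^{-j}$ with integer $0\le j\le(H-\delta)n$. Step 1 takes $O(n^{5/2}/\eta)$ draws in expectation. Step 2 is feasible with probability at least $\frac12$, and any solution is an experiment with worst-case variance at most $V^\star+\eta^2$.*

**Corollary 3.5.** *With high probability, for every $\varepsilon\in(0,1)$, an experiment with worst-case variance at most $V^{\rm OPT}+\varepsilon$ can be found using, in expectation, $\operatorname{poly}(n,1/\varepsilon)$ draws and at most two linear programs of size $\operatorname{poly}(n,1/\varepsilon)$.*

*Proof.* Take $\delta=H/2$. If $\varepsilon\ge e^{-Hn/2}$, choose the largest $\eta=e^{-j}$ with $\eta^2\le\varepsilon/2$ and repeat the construction until it succeeds. Proposition 3.3 gives $V^\star\le V^{\rm OPT}+\varepsilon/2$. For smaller $\varepsilon$, the full linear program has size $2^{O(n)}=\operatorname{poly}(1/\varepsilon)$. $\square$

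**Remark 3.1.** Some genericity is necessary. For unit sizes, $V^\star=n^2/(4(n-1))$. If $q=\frac12$ and $n$ is odd, Proposition 3.1 of Candogan et al. (2024) gives $V^{\rm OPT}=(n+1)^2/(4n)$, so $V^{\rm OPT}-V^\star\to\frac14$.

**Remark 3.2.** For $q=\frac12$, Propositions 3.3 and 3.4 show that a draw from an $\varepsilon$-optimal experiment partitions the sizes with mean squared discrepancy $O(\varepsilon+4^{-n}e^{3\delta n})$. Time polynomial in $n$ and $\log(1/\varepsilon)$ would therefore yield exponentially accurate random partitions. Vafa and Vaikuntanathan (2025) prove conditional hardness of that task for Gaussian inputs. We do not claim a hardness theorem under Assumption 3.1.

## 4 Moments of Nearly Perfect Partitions

One argument serves both players. Fix $p\in\{q,\frac12\}$, a vector $v\in[1,2K^2]^n$, and $\eta\in(0,1]$. The designer uses $p=q$ and $v=w$. The adversary uses $p=\frac12$, $z=s$, and $v=b\triangleq4V^\star a$, whose entries lie in $[w_i^2,2w_i^2]$.

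Under $\mathbb E_0$, the $z_i$ are independent standardized Bernoulli$(p)$ variables. They satisfy $z_i^2=1+\kappa z_i$ with $\kappa=(1-2p)/\sqrt{p(1-p)}$. The monomials $z_S=\prod_{i\in S}z_i$ are orthonormal, and we write $\|f\|^2=\mathbb E_0[f^2]$.

For a vector $m$ with small entries, let $\mathbb E_m$ be expectation under the density $\prod_i(1+m_iz_i)$. This is the product law with mean $m$. Define
$$u=\frac v{\|v\|},\qquad\tau=\frac{v^{\mathrm T}z}\eta,\qquad\nu_m(f)=\frac{\|v\|}\eta\,\mathbb E_m\big[f\,e^{-\tau^2/2}\big].$$

We first separate out the high frequencies. Write $r^je^{-r^2/2}=\int\psi_j(\theta)e^{\mathrm i\theta r}d\theta$. Let $\theta_0=\sqrt{p(1-p)}/(2K^2)$. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\theta_0,\theta_0]$ and vanishes outside $[-2\theta_0,2\theta_0]$. Put
$$\Psi_j(r)=\int(1-\chi(\theta))\,\psi_j(\eta\theta)\,e^{\mathrm i\theta r}d\theta.$$
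We call $v$ *$(p,\eta)$-regular* if
$$\sum_{j=0}^8\sum_{T\subseteq[n]}n^{-|T|/3}\,\big|\mathbb E_0[z_T\Psi_j(v^{\mathrm T}z)]\big|\le n^{-10}. \tag{4}$$

**Lemma 4.1.** *Let $(p,v)$ be $(q,w)$ or $(\frac12,b)$. For each deterministic $\eta\in[e^{-(H(p)-\delta)n},1]$, the vector $v$ is $(p,\eta)$-regular with high probability. The constants do not depend on $\eta$.*

**Lemma 4.2.** *Let $v$ be $(p,\eta)$-regular, $m\perp v$, and $\|m\|_\infty=O(n^{-1/2})$. Let $G$ be standard normal. For $0\le j\le8$ and multilinear $f$ of degree at most $8$,*
$$\nu_m(f\tau^j)=\mathbb E[G^j]\;\mathbb E[f(m+\mathrm iGu)]+O(n^{-1/2})\|f\|.$$

To match moments exactly, we must measure the direction $u$ on the scale $\eta$. A *reduced decomposition* of a quadratic $g$ is an identity on the cube
$$g=g_0+\tau g_1+\tau^2g_2,$$
where $g_j$ is a multilinear polynomial of degree at most $2-j$ that is invariant under translation by multiples of $u$. Its *size* is $N=(\sum_j\|g_j\|^2)^{1/2}$.

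Such a decomposition always exists. Given a symmetric $M$ with zero diagonal, solve $(I+uu^{\mathrm T}-2\operatorname{diag}(u_i^2))r=Mu$, which is possible because $u_i^2<\frac12$. Set
$$B=M-ur^{\mathrm T}-ru^{\mathrm T}+2\operatorname{diag}(u_ir_i). \tag{5}$$
Then $B$ has zero diagonal, $Bu=0$, and
$$z^{\mathrm T}Mz=z^{\mathrm T}Bz+2(u^{\mathrm T}z)(r^{\mathrm T}z)-2\sum_iu_ir_i(1+\kappa z_i). \tag{6}$$
It remains to split each linear form into its components along $u$ and orthogonal to $u$.

**Lemma 4.3.** *Let $v$ and $m$ be as in Lemma 4.2. Let $L_0$ be a linear functional on quadratics such that $L_0(1)=1$, $L_0(\tau\ell)=0$ for every affine $\ell$, and, uniformly in $i\ne l$,*
$$L_0(z_i)=O(n^{-1}),\qquad L_0(z_iz_l)=m_im_l-u_iu_l+O(n^{-2}).$$
*Put $\omega=\eta^2/\|v\|^2$ and $L=(1-\omega)L_0+\omega\mathbb E_0$. Let $g$ have a reduced decomposition of size $N$.*

- *(a) If $g\ge0$ on the cube, then $L(g)\ge cN$.*
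- *(b) If $m=0$, $L(g)=0$, and $N>0$, then $\nu_0(\mathbb 1[g<0])\ge c$.*

Part (a) lets the adversary use a small perturbation of $L^\star$ as if it were a distribution. Part (b) places the designer's target moments deep inside the convex hull of the accepted assignments.

## 5 Numerical Example

The ten Airbnb clusters of Candogan et al. (2024) have sizes 2566, 2100, 2093, 1908, 1629, 1535, 1390, 1181, 590, and 518, with $q=\frac12$. The last two rows below evaluate their reported designs at their reported worst-case outcomes.

| Quantity | Value ($\times10^6$) |
|---|---|
| Their lower bound $\frac14\sum_iw_i^2$ | 6.99 |
| The root $V^\star$ of (1) | 8.31 |
| Optimal experiment (their Table EC-3) | 8.48 |
| Optimal IBR experiment | 11.09 |

Our theorem makes no claim at $n=10$, but the formula is already within about 2% of the optimum.

## 6 Conclusions

For generic comparable sizes, the optimal correlations have a product form up to the error of random number partitioning, and reweighted rerandomization attains them. We have determined the exponential rates but not the subexponential factors, nor the sign of $V^{\rm OPT}-V^\star$ at $q=\frac12$. Heavy-tailed sizes and sizes on a coarse lattice are not covered.

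## EC1 Proofs

### EC1.1 Proof of Lemmas 2.1 and 2.2

Since $w_it_i=2\sqrt{V^\star}a_i$, we have
$$W\Sigma^\star W=4V^\star(\operatorname{diag}(a)-aa^{\mathrm T}).$$
This is a multiple of a multinomial covariance matrix. It is positive semidefinite, annihilates $\mathbf 1$, and satisfies (2). The eigenvalue claim follows by interlacing, because $\Sigma^\star+tt^{\mathrm T}\succeq I$.

The definitions of $\beta$ and $d_i$ give
$$L^\star\big(a^{\mathrm T}x-\tfrac12\big)=\beta+\sum_ia_id_i-\tfrac12=0,\qquad L^\star\big(x_i(a^{\mathrm T}x-\tfrac12)\big)=\tfrac12\big(\beta-(1-2a_i)d_i\big)=0.$$
This proves the first claim of Lemma 2.2. Since $L^\star(xx^{\mathrm T})=\operatorname{diag}(d)+\beta\mathbf 1\mathbf 1^{\mathrm T}$, the left side of (3) equals $\sum_id_iw_i^2+\beta w^{\mathrm T}\Sigma w$. Taking $\Sigma=\Sigma^\star$ and using (2) gives $\sum_id_iw_i^2=V^\star$. $\square$

### EC1.2 Proof of Lemma 4.1

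Fix $j\le8$ and let $\Psi=\Psi_j$. It equals $\eta^{-1}(r/\eta)^je^{-r^2/(2\eta^2)}$ minus the convolution of that function with a fixed real Schwartz function. Hence $\|\Psi\|_{L^1}\le C$ and $\|\Psi\|_{L^\infty}\le C/\eta$. Its Fourier transform is bounded by $C$ and vanishes on $[-\theta_0,\theta_0]$.

We first treat independent weights.

**Lemma EC1.1.** *Let the $v_i\in[1,2K^2]$ be independent with densities at most $\phi$. Independently, let the $\xi_i$ be i.i.d., taking fixed distinct values $\alpha_1,\alpha_0$ with probabilities $p,1-p$. Assume that both values are nonzero or that $p=\frac12$. If $e^{-(H(p)-\delta)n}\le\eta\le1$, then for every deterministic $r_0\in\mathbb R$ and function $|f|\le1$,*
$$\mathbb E_v\big|\mathbb E_\xi[f(\xi)\Psi(r_0+v^{\mathrm T}\xi)]\big|\le Ce^{-cn}.$$

*Proof.* For $\xi\ne0$, the variable $v^{\mathrm T}\xi$ has bounded density, so $\mathbb E_v|\Psi(r_0+v^{\mathrm T}\xi)|\le C$. Call $\xi$ *typical* if it is nonzero and has probability at most $e^{-(H(p)-\delta/2)n}$. By Hoeffding's inequality, nonzero atypical vectors contribute at most $Ce^{-cn}$. The zero vector can occur only if $p=\frac12$, and then contributes at most $C2^{-n}/\eta\le Ce^{-\delta n}$.

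The second moment of the typical contribution is at most the sum, over typical $\xi,\xi'$, of $\mathbb P(\xi)\mathbb P(\xi')|J|$, where
$$J=\mathbb E_v\big[\Psi(r_0+v^{\mathrm T}\xi)\,\Psi(r_0+v^{\mathrm T}\xi')\big].$$

**Case One: $\xi$ and $\xi'$ are parallel.** Here $|J|\le C/\eta$, and each $\xi$ has at most two such partners. By typicality, these pairs contribute at most $Ce^{-\delta n/2}$.

**Case Two: they are not parallel, and one of the four patterns $(\xi_i,\xi_i')$ occurs fewer than $p^2n/2$ times.** Some $2\times2$ minor of $(\xi,\xi')$ is nonzero, and such minors take finitely many values. Thus $(v^{\mathrm T}\xi,v^{\mathrm T}\xi')$ has bounded density and $|J|\le C$. By Hoeffding's inequality, these pairs have probability at most $Ce^{-cn}$.

**Case Three: every pattern occurs at least $p^2n/2$ times.** Let $\varphi_i$ be the characteristic function of $v_i$. Then
$$|J|\le C\iint_{|\theta|\ge\theta_0}\prod_i\big|\varphi_i(\theta\xi_i+\theta'\xi_i')\big|\,d\theta\,d\theta'.$$
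Choose two linearly independent patterns and set aside two indices of each. Plancherel's identity gives $\int|\varphi_i|^2\le2\pi\phi$. By a linear change of variables and Cauchy–Schwarz, the product of these four factors has integral at most $C$.

On the domain of integration, one of $\theta\alpha_1+\theta'\alpha_0$ and $\theta\alpha_0+\theta'\alpha_0$ has modulus at least $\theta_1=\theta_0|\alpha_1-\alpha_0|/2$. Moreover, $|\varphi_i(\lambda)|\le1-c$ for all $|\lambda|\ge\theta_1$. To see this, note that for any phase $\gamma$, the set of $r\in[1,2K^2]$ with $\cos(\lambda r-\gamma)>1-\varepsilon$ has length at most $C\sqrt\varepsilon$. It therefore has probability at most $\frac12$ for a small fixed $\varepsilon$.

The remaining factors thus give $|J|\le C(1-c)^{p^2n/2-4}$. Summing the three cases and taking a square root proves the lemma. $\square$

The adversary's weights are dependent through $V^\star$. The next lemma removes this dependence at a polynomial cost.

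**Lemma EC1.2.** *Let $Q$ be the law under which $w_2,\dots,w_n$ keep their distributions and $V^\star$ is independently uniform on $[n/4,nK^2/2]$. The true law of $(V^\star,w_2,\dots,w_n)$ is at most $CnQ$. Under $Q$, conditionally on $V^\star$, the variables $b_2,\dots,b_n$ are independent, lie in $[1,2K^2]$, and have densities at most $\phi$.*

*Proof.* Implicit differentiation of (1), together with $\sum_id_iw_i^2=V^\star$, gives $\partial V^\star/\partial w_1=2w_1d_1\ge2\beta$. Since $a_i=\Theta(1/n)$ uniformly, $\beta\ge\frac15$. Hence the conditional density of $V^\star$ given $w_2,\dots,w_n$ is at most $5\phi/2$, and it is supported in the stated interval. For fixed $V^\star$, the quantity $b_i=2V^\star(1-\sqrt{1-w_i^2/V^\star})$ lies in $[w_i^2,2w_i^2]$ and has derivative at least $2$ in $w_i$. $\square$

We now bound the terms of (4). For $v=w$, Lemma EC1.1 with $\xi=z$ and $|z_i|\le p^{-1/2}$ gives
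$$\mathbb E_v\big|\mathbb E_0[z_T\Psi(v^{\mathrm T}z)]\big|\le Cp^{-|T|/2}e^{-cn}. \tag{EC-1}$$
For $v=b$, the identity $\sum_ib_i=4V^\star$ gives
$$b^{\mathrm T}s=4V^\star s_1+\sum_{i\ge2}b_i(s_i-s_1). \tag{EC-2}$$
Pass to $Q$ and condition on $V^\star$ and $s_1$. Lemma EC1.1 applies with $n-1$ coordinates, $\xi_i=s_i-s_1$, and $\delta/2$ in place of $\delta$. The factor $Cn$ is absorbed, so (EC-1) holds again.

In both cases, the left side of (4) has expectation at most $C(1+p^{-1/2}n^{-1/3})^ne^{-cn}=e^{O(n^{2/3})-cn}$. Markov's inequality completes the proof. $\square$

### EC1.3 Proof of Lemma 4.2

There are at most $n^k$ monomials of degree $k$. By Cauchy–Schwarz, it suffices to show for $|S|\le8$ that
$$\nu_m(z_S\tau^j)=\mathbb E[G^j]\;\mathbb E\prod_{i\in S}(m_i+\mathrm iGu_i)+O\big(n^{-(|S|+1)/2}\big). \tag{EC-3}$$
Fourier inversion gives
$$\nu_m(z_S\tau^j)=\|v\|\,\mathbb E_m[z_S\Psi_j(v^{\mathrm T}z)]+\int\chi\Big(\frac r{\|v\|}\Big)\psi_j\Big(\frac{\eta r}{\|v\|}\Big)\mathbb E_m\big[z_Se^{\mathrm iru^{\mathrm T}z}\big]\,dr.$$

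For the first term, expand $z_S\prod_i(1+m_iz_i)$ using $z_i(1+m_iz_i)=m_i+(1+\kappa m_i)z_i$. The coefficient of $z_T$ has modulus at most $2^8n^{8/3}n^{-|T|/3}$. By (4), the first term is $O(n^{-6})$.

The expectation in the integral factors over coordinates. A factor with $i\in S$ equals $m_i+\mathrm iru_i+O((1+r^2)/n)$, and its modulus is at most $C(1+|r|)/\sqrt n$. A factor with $i\notin S$ has squared modulus
$$1-4p_i(1-p_i)\sin^2\frac{ru_i}{2\sqrt{p(1-p)}},\qquad p_i=p+O(n^{-1/2}).$$
Where the cutoff is nonzero, the argument of the sine has modulus at most $1$. The product of the factors outside $S$ is therefore at most $e^{-cr^2}$ in modulus, so the range $|r|>\ln n$ contributes less than any negative power of $n$.

For $|r|\le\ln n$, a factor with $i\notin S$ has logarithm
$$\mathrm iru_im_i-\tfrac12r^2u_i^2+O\big((1+|r|)^3n^{-3/2}\big).$$
Since $u\perp m$ and $|S|\le8$, their product is $e^{-r^2/2}\big(1+O((1+|r|)^3n^{-1/2})\big)$. In this range the cutoff equals $1$, and $\psi_j(\eta r/\|v\|)=\mathbb E[G^j]/\sqrt{2\pi}+O(|r|/\sqrt n)$. Multiplying these expansions and integrating gives (EC-3). $\square$

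### EC1.4 Proof of Lemma 4.3

We use hypercontractivity in the following form (O'Donnell 2014, Chapter 10): every quadratic $f$ satisfies $\mathbb E_0[f^8]^{1/8}\le C\|f\|$, with $C$ depending only on $p$.

**Step One: we show that $\nu_0(|g|)\ge cN$.** Let $f$ be the multilinear polynomial that agrees with $g_jg_k$ on the cube. Hypercontractivity gives $\|f\|\le CN^2$. For small real $\lambda$, we have $f(\lambda u)=\mathbb E_{\lambda u}[g_jg_k]$. By translation invariance, we may replace $z$ by the centered vector $z-\lambda u$ in both factors. Writing $\hat g_j(S)$ for the coefficients, we obtain
$$f(\lambda u)=\sum_{|S|\le2}\hat g_j(S)\hat g_k(S)\prod_{i\in S}\big(1+\kappa\lambda u_i-\lambda^2u_i^2\big).$$
This polynomial identity extends to complex $\lambda$. Thus $\mathbb E[f(\mathrm iGu)]=\mathbb E_0[g_jg_k]+O(N^2/\sqrt n)$, and Lemma 4.2 yields
$$\nu_0(g^2)=\sum_{j,k=0}^2\mathbb E[G^{j+k}]\,\mathbb E_0[g_jg_k]+O(N^2/\sqrt n).$$
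The $3\times3$ matrix $(\mathbb E[G^{j+k}])$ is positive definite, so $cN^2\le\nu_0(g^2)\le CN^2$.

Next, $|\mathbb E[f(\mathrm iGu)]|\le C\|f\|$ for every multilinear $f$ of degree at most $8$, because $\sum_{|S|=k}\prod_{i\in S}u_i^2\le1$. Lemma 4.2 and hypercontractivity then give
$$\nu_0(g^4)\le27\sum_j\nu_0(g_j^4\tau^{4j})\le CN^4.$$
If $N>0$, Hölder's inequality gives $\nu_0(|g|)\ge\nu_0(g^2)^{3/2}/\nu_0(g^4)^{1/2}\ge cN$. The case $N=0$ is trivial.

**Step Two: we compare $L$ with a positive functional.** Write $g_0=\alpha+\ell^{\mathrm T}z+z^{\mathrm T}Bz$, where $B$ is symmetric with zero diagonal. Translation invariance implies $Bu=0$. The hypotheses, Cauchy–Schwarz, and $\omega\le1/n$ give
$$L(g_0)=\alpha+m^{\mathrm T}Bm+O(N/\sqrt n).$$
Since $\mathbb E_0[\tau^2]=1/\omega$, we also have $L(\tau^2)=1$ and $|L(\tau g_1)|=\omega|\mathbb E_0[\tau g_1]|\le\sqrt\omega\,N$.

For $m'\in\{0,\pm\sqrt2\,m\}$, Lemma 4.2 and translation invariance give $\nu_{m'}(g)=g_0(m')+g_2+O(N/\sqrt n)$. Consequently,
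$$L(g)=\tfrac12\nu_0(g)+\tfrac14\nu_{\sqrt2m}(g)+\tfrac14\nu_{-\sqrt2m}(g)+O(N/\sqrt n). \tag{EC-4}$$

Part (a) follows from (EC-4) and Step One. In part (b), (EC-4) gives $\nu_0(g)=O(N/\sqrt n)$, so the negative part of $g$ satisfies $\nu_0(g_-)\ge cN$. Cauchy–Schwarz gives $\nu_0(\mathbb 1[g<0])\ge\nu_0(g_-)^2/\nu_0(g^2)\ge c$. $\square$

### EC1.5 Proof of Proposition 3.3

Take $p=\frac12$, $v=b$, and $2\eta^2=4^{-n}e^{\delta n}$. By Lemma 4.1 with $\delta/3$, the vector $b$ is regular with high probability.

We first check the hypotheses of Lemma 4.3 for $L_0=L^\star$. Both $a_i$ and $h$ are $\Theta(1/n)$, and $\beta=\frac14(1-h)+O(n^{-2})$. Hence
$$L^\star(s_i)=2(\beta+d_i)-1=O(n^{-1}),\qquad L^\star(s_is_l)=1-2d_i-2d_l=h-a_i-a_l+O(n^{-2}).$$
Here $u=a/\sqrt h$. The vector $m=\sqrt h\,\mathbf 1-u$ is orthogonal to $u$, has entries $O(n^{-1/2})$, and satisfies $m_im_l-u_iu_l=h-a_i-a_l$. Lemma 2.2 supplies the remaining hypothesis.

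Fix a correlation matrix $\Sigma$. Put $\Delta=w^{\mathrm T}\Sigma w$ and $g=V(\Sigma)-x^{\mathrm T}W\Sigma Wx\ge0$. We have $\mathbb E_0[g]=V(\Sigma)-\frac14\|w\|^2-\frac14\Delta$. Using (3), $\beta\ge\frac15$, and $V^\star\le\|b\|^2$, Lemma 4.3(a) gives
$$cN\le L(g)\le V(\Sigma)-V^\star+\eta^2-\Delta/5$$
for any reduced decomposition of $g$. With $D=V(\Sigma)-V^\star+2\eta^2$, it follows that $D\ge\eta^2$ and that $N$, $\Delta$, and $|V(\Sigma)-V^\star|$ are all $O(D)$.

It remains to bound $M=W(\Sigma-\Sigma^\star)W$, which has zero diagonal and $\mathbf 1^{\mathrm T}M\mathbf 1=\Delta$. Define $r$ and $B$ as in (5), and let $\Pi=I-uu^{\mathrm T}$. By (2) and (6), $g$ has a reduced decomposition with
$$g_0=V(\Sigma)-V^\star-\tfrac14\big(\Delta-2u^{\mathrm T}r+2(\Pi M\mathbf 1)^{\mathrm T}s+s^{\mathrm T}Bs\big).$$
Thus $\|B\|_F$, $\|\Pi M\mathbf 1\|$, and $|u^{\mathrm T}r|$ are $O(D)$. Since $u^{\mathrm T}\mathbf 1=\Theta(\sqrt n)$, the three identities
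$$\begin{aligned}
\Delta&=\mathbf 1^{\mathrm T}\Pi M\mathbf 1+(u^{\mathrm T}\mathbf 1)(u^{\mathrm T}M\mathbf 1),\\
\mathbf 1^{\mathrm T}(M-B)\mathbf 1&=2(u^{\mathrm T}\mathbf 1)(r^{\mathrm T}\mathbf 1)-2u^{\mathrm T}r,\\
(M-B)\mathbf 1&=(r^{\mathrm T}\mathbf 1)u+(u^{\mathrm T}\mathbf 1)r-2(u_ir_i)_i
\end{aligned}$$
give, in turn, $\|M\mathbf 1\|=O(D)$, $|r^{\mathrm T}\mathbf 1|=O(\sqrt nD)$, and $\|r\|=O(D)$. As $w_i\ge1$,
$$\|\Sigma-\Sigma^\star\|_F\le\|M\|_F\le\|B\|_F+4\|r\|=O(D).\qquad\square$$

### EC1.6 Proof of Proposition 3.4

By Lemma 4.1 and a union bound, with high probability $w$ is $(q,\eta)$-regular for all the stated tolerances. Lemma 4.2 gives $\nu_0(1)=1+o(1)$. The acceptance probability is therefore $(1+o(1))\eta/\|w\|$, and accepted assignments have law $\nu_0/\nu_0(1)$.

Define $L_0(1)=1$, $L_0(z_i)=0$, and $L_0(z_iz_l)=-t_it_l$ for $i\ne l$. Since $z_i^2=1+\kappa z_i$, we have $L_0(zz^{\mathrm T})=\Sigma^\star$. Moreover, $\Sigma^\star w=0$ and
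$$t_i=\frac{\sqrt{1-h}}{1-a_i}\,u_i=u_i\big(1+O(1/n)\big).$$
Lemma 4.3 thus applies with $m=0$, and $L(z)=0$ and $L(zz^{\mathrm T})=\Sigma_\eta$.

Let $X=(z_S)_{1\le|S|\le2}$ for an accepted assignment. By Lemma 4.3(b), every closed halfspace containing the point $L(X)$ has probability at least $c$ under the law of $X$. We now use a theorem of Hayakawa et al. (2023a): if every closed halfspace containing a point of $\mathbb R^d$ has probability at least $\alpha$, then the convex hull of $\lceil3d/\alpha\rceil$ independent samples contains that point with probability at least $\frac12$. Here $d\le n^2$, which proves the feasibility claim.

Finally, convexity and (2) give $V(\Sigma_\eta)\le V^\star+\omega V(I)=V^\star+\eta^2$. $\square$

### EC1.7 Proof of Theorem 3.2

It suffices to prove the bounds with $4\delta$ in place of $\delta$, for $\delta<H/6$. Put $R=e^{-2Hn}\ge4^{-n}$, and let $\Sigma$ be the correlation matrix of any optimal experiment. All events below hold with high probability and do not depend on the choice of $\Sigma$.

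**Upper bounds.** Propositions 3.3 and 3.4 give
$$V^{\rm LB}\ge V^\star-4^{-n}e^{\delta n},\qquad V^{\rm OPT}\le V^\star+Re^{3\delta n},\qquad\rho\triangleq\|\Sigma-\Sigma^\star\|_F\le Re^{4\delta n}.$$
These imply all three upper bounds.

**Lower bound on $V^\star-V^{\rm LB}$.** Under $Q$, the expression (EC-2) has bounded density unless all $s_i$ agree, in which case its modulus is $4V^\star$. A union bound and Lemma EC1.2 give $\min_s|b^{\mathrm T}s|\ge2^{-n}e^{-\delta n}$. By (2),
$$V^\star-V^{\rm LB}\ge V^\star-V(\Sigma^\star)=\frac{\min_s(b^{\mathrm T}s)^2}{16V^\star}\ge4^{-n}e^{-3\delta n}.$$

**Lower bound on $\rho$.** An assignment treating at most $qn+1$ clusters has probability at least $\frac q{1-q}e^{-Hn}$ under independent treatment. There are thus at most $Ce^{Hn}$ such assignments. For each of them, $w^{\mathrm T}z$ has bounded density, so by a union bound all satisfy $|w^{\mathrm T}z|\ge e^{-(H+\delta)n}$.

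By Markov's inequality, every experiment gives these assignments total probability at least $1/(n+1)$. With $u=w/\|w\|$ and $\Sigma^\star u=0$, we obtain
$$\rho\ge\lambda\triangleq u^{\mathrm T}\Sigma u\ge Re^{-3\delta n}.$$

**Lower bound on $V^{\rm OPT}-V^{\rm LB}$.** We improve $\Sigma$ within the relaxation. Let
$$\Sigma'=\Sigma+\tfrac\lambda2(\Sigma^\star-I).$$
It has unit diagonal. For any unit vector $\bar u\perp u$, Lemma 2.1 gives
$$u^{\mathrm T}\Sigma'u=\lambda/2,\qquad|\bar u^{\mathrm T}\Sigma'u|\le\rho,\qquad\bar u^{\mathrm T}\Sigma'\bar u\ge1-\rho.$$
Since $\rho^2/\lambda\le Re^{11\delta n}\to0$, the matrix $\Sigma'$ is positive semidefinite.

For $x\in\{0,1\}^n$,
$$x^{\mathrm T}W(\Sigma^\star-I)Wx=-4V^\star\sum_{i\ne l}a_ia_lx_ix_l\le0.$$
If $a^{\mathrm T}x\ge\frac14$, this is at most $-4V^\star(\frac1{16}-h)\le-V^\star/5$, so
$$x^{\mathrm T}W\Sigma'Wx\le V^{\rm OPT}-\lambda V^\star/10. \tag{EC-5}$$
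If $a^{\mathrm T}x<\frac14$, then (2) gives $x^{\mathrm T}W\Sigma'Wx\le x^{\mathrm T}W\Sigma Wx\le\frac34V^\star+\rho\|w\|^2$. Hence (EC-5) holds again, because its right side is $(1+o(1))V^\star$. Therefore
$$V^{\rm OPT}-V^{\rm LB}\ge\lambda V^\star/10\ge Re^{-3\delta n}.\qquad\square$$
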